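# Minimax Rates for Principal Components of Sampled Functions when the White Noise is only Uncorrelated

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ independent curves that lie in a $q$-dimensional space of functions with $m$ derivatives and are observed in white noise at $p$ equispaced points. We find the minimax squared error for their eigenfunctions when "white" means uncorrelated rather than independent. For fixed $q\ge2$, separated eigenvalues and bounded fourth moments, the rate is $n^{-1}+p^{-(2m+1)/(m+1)}$ in probability and $n^{-1}+p^{-1}$ in mean. The rate in probability becomes $n^{-1}+p^{-2}$, the order obtained by Cardot (2000), if the noise matrix has an operator norm of the same order as a Gaussian one. It becomes $n^{-1}+p^{-6m/(2m+1)}$ if the noise vectors at the different design points are conditionally independent and identically distributed. The rates for the subspace containing the curves are also found. Finally, a rank one example shows that smoothed principal components analysis, with any deterministic tuning, cannot do better than $p^{-4m/(2m+1)}$, however many curves are observed.

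**Key words:** functional principal component analysis, minimax lower bound, weak white noise, exchangeable arrays, roughness penalty, splines.

## 1 Introduction

Our purpose is to determine how far the error bounds for the principal components analysis (PCA) of sampled noisy curves can be improved when the noise is only assumed to be white. Cardot (2000) studied $n$ curves in a finite dimensional space of $m$ times differentiable functions, observed at $p$ points. For splines with $k$ knots and smoothing parameter $\rho$, he bounded the mean integrated square error (MISE) of the eigenfunctions by
$$O(n^{-1}+k^{-2m}+\rho^2k^{4m}+p^{-2}).$$
The last term is due to the noise and does not decrease with $n$. His model (6) specifies the noise through its first two moments, while his proofs treat the errors as independent. The distinction does not matter for the mean function, since the MISE of a linear estimate depends only on second moments. We show that it decides whether the term $p^{-2}$ can be removed.

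The independent case is now well understood. Amini & Wainwright (2012) gave minimax rates for the subspace containing the curves under Gaussian noise. Belhakem *et al.* (2025) and Bourarach *et al.* (2026) obtained the minimax rate $n^{-1}+p^{-2m}$ for eigenfunctions of covariance kernels of Hölder smoothness $m$. Holzmann & Wilk (2026) treated the supremum norm. Descary & Panaretos (2019) allowed short range correlation within independent curves, and reached $n^{-1}+p^{-2}$ for analytic signals of finite rank. Approximate factor models (Bai & Ng, 2002) allow dependence in both indices, but impose conditions on fourth order cross moments that make the empirical covariance of the noise concentrate.

White noise need not have this property. For example, suppose that curve $i$ is exposed to a disturbance $a_i$, to which the sensor at point $j$ responds with a random coefficient $b_j$. If these variables are independent and standardized, the errors $a_ib_j$ are white, but their empirical covariance has rank one. Menzel (2021) discusses such arrays in another context.

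We obtain the following minimax rates for the squared error of an eigenfunction, for fixed rank $q\ge 2$ and under the assumptions of section 2.2.

| White noises allowed | Criterion | Minimax rate |
|---|---|---|
| all | MISE | $n^{-1}+p^{-1}$ |
| all | in probability | $n^{-1}+p^{-(2m+1)/(m+1)}$ |
| operator norm of Gaussian order | in probability | $n^{-1}+p^{-2}$ |
| conditionally i.i.d. across design points | in probability | $n^{-1}+p^{-6m/(2m+1)}$ |

The lower bounds hold even if the law of the noise is known. To our knowledge these results are new. The optimal estimates use smoothness to decide which linear combinations of the curves to keep. Smoothing each curve before the PCA is not enough.

Section 2 describes the model and two estimates. Section 3 states the minimax rates, and section 4 gives the lower bound for smoothed PCA. All proofs are in section 5.

## 2 Model and estimation

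### 2.1 Notations

We write $\|\cdot\|$ for the $L^2[0,1]$ norm of a function and for the operator norm. We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert–Schmidt norm. A prime denotes transposition, and $|M|_B^2=\operatorname{tr}(M'BM)$ for $B\succeq0$. The vector of values of a function $g$ at the design points is $\underline g$.

Fix an integer $m\geq1$. Let $\mathcal S_k$ be the space of splines of degree $m$ with simple knots at $1/k,\dots,(k-1)/k$. Its dimension is $r=k+m$. We use an $L^2$-orthonormal basis $\psi_1,\dots,\psi_r$ of $\mathcal S_k$ of Demmler–Reinsch type, that is
$$\langle\psi_j^{(m)},\psi_l^{(m)}\rangle=\nu_j\delta_{jl},\qquad \nu_1\le\dots\le\nu_r.$$
The least squares fit in $\mathcal S_k$ of data given on a set of design points is a linear map $T$, which we identify with its matrix in this basis. We write $Tg$ for the fit of the values of $g$. Finally, put
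$$\gamma=\frac{2m+1}{m+1},\qquad \Delta_{n,p}=(np)^{-2m/(2m+1)},\qquad n^*=\min(n,p^2).$$

### 2.2 Model

The curves are centered, as in section 3.2 of Cardot (2000), and the noise variance is scaled to one. We observe
$$Y_{ij}=Z_i(t_j)+\epsilon_{ij},\qquad i\le n,\quad j\le p.$$
Let $Y$ and $\epsilon$ be the corresponding $p\times n$ matrices, with one column per curve. Fix $q\ge1$, $L>(\pi q)^m$, $K\ge10$, and disjoint nondegenerate compact intervals $\Lambda_1>\dots>\Lambda_q$ in $(0,\infty)$.

**(A₁)** $t_j=(j-1)/(p-1)$.

**(A₂)** $Z_i=\sum_{l\le q}\sqrt{\lambda_l}\,\xi_{il}\phi_l$, where $\lambda_l\in\Lambda_l$ and the $\phi_l\in C^m[0,1]$ are orthonormal with $\|\phi_l^{(m)}\|\le L$. The score vectors $(\xi_{il})_{l\le q}$ are i.i.d. and centered, with identity covariance and $\mathbb E\xi_{il}^4\le K$.

**(A₃)** The noise is independent of the scores, and
$$\mathbb E\epsilon_{ij}=0,\qquad \mathbb E\epsilon_{ij}\epsilon_{i'j'}=\delta_{ii'}\delta_{jj'},\qquad \mathbb E\epsilon_{ij}^4\le K.$$

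Positive constants $c,C,c_0,c_1,\dots$ depend only on $m,q,L,K$ and the intervals. We consider three classes of noise laws.

- $\mathcal W$ consists of all laws satisfying (A₃).
- $\mathcal W_h$, for $h\ge1$, consists of those with $\mathbb E\|\epsilon\|^2\le10h(n+p)$. Here $h$ may depend on $n$ and $p$, and $\mathcal W_p=\mathcal W$.
- $\mathcal X$ consists of those for which the $p$ vectors $(\epsilon_{1j},\dots,\epsilon_{nj})$ are i.i.d. conditionally on a latent variable. We call this exchangeable white noise.

Independent Gaussian noise belongs to all these classes, since it satisfies $\mathbb E\|\epsilon\|^2\le(\sqrt n+\sqrt p)^2+1\le3(n+p)$.

Let $\Gamma=\sum_l\lambda_l\phi_l\otimes\phi_l$, and let $\Pi$ be the orthogonal projection onto its range $E_q$. The errors for the subspace and for the $\ell$th eigenfunction are
$$d_E=|\widehat\Pi-\Pi|,\qquad d_\ell=\min_\pm\|\widehat\phi_\ell\pm\phi_\ell\|.$$
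We call $\Psi_{n,p}$ the *minimax rate in probability* of $d^2$ over a noise class if two conditions hold.

1. Some estimate satisfies $d^2=O_P(\Psi_{n,p})$ as $\min(n,p)\to\infty$, uniformly over (A₂) and the class.
2. For $n,p\ge C$, every estimate satisfies $\sup P(d^2\ge c\Psi_{n,p})\ge c$, the supremum being over the same laws.

No relation between $n$ and $p$ is imposed.

### 2.3 Construction of the estimates

Each construction gives an operator $\widehat\Gamma$ of rank at most $q$. We take for $\widehat\Pi$ the projection onto a $q$-dimensional space containing its range, and for $\widehat\phi_\ell$ its $\ell$th unit eigenfunction. Below, $J$ is a sufficiently large constant integer and $c_0$ is the constant of lemma 5.1.

**First estimate.** Take $k=\lfloor c_0\min\{(np)^{1/(2m+1)},p\}\rfloor$. Fit each curve on all design points and let $X=TY/\sqrt n$. Define
$$\omega_j=\max\big[1,\min\{(j/J)^m,\,n/r\}\big],\qquad A=\operatorname{diag}(1,\dots,1,-\omega_{J+1},\dots,-\omega_r).$$
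Let the columns of $V$ be orthonormal eigenvectors of the $n\times n$ matrix $X'AX$ for its $q$ algebraically largest eigenvalues. Then $\widehat\Gamma$ is the operator on $\mathcal S_k$ with matrix
$$XVV'X'.\tag{1}$$

Thus $V$ selects combinations of the curves that are large at low frequencies and small at high frequencies. The idea of subtracting a roughness from a variance appears in Rice & Silverman (1991) and Amini & Wainwright (2012). Here the maximization is over combinations of curves. Also, the weights grow like $j^m$, which corresponds to $m/2$ derivatives, and their scale does not tend to zero.

**Second estimate.** Put $y_j=n^{-1/2}(Y_{1j},\dots,Y_{nj})'$. Let $I_1$ and $I_2$ be the sets of indices $j$ congruent to 1 and 2 modulo 4.

1. Let $\tau_j$, $j\in I_1$, be the columns of the matrix $T$ for the fit in $\mathcal S_J$ on $I_1$. Put $X_1=\sum_{j\in I_1}y_j\tau_j'$. Let $O$ contain its first $q$ right singular vectors, and set $V_0=X_1O$.
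2. Let $\eta=1+p/\sqrt n$, and let $D$ have columns $D_b=(y_{4b}-y_{4b-1})/\sqrt\eta$ for $1\le b\le p/4$. Set $V=(I+DD')^{-1}V_0$.
3. Take $k=\lfloor c_0(n^*p)^{1/(2m+1)}\rfloor$. Let $\widehat g:[0,1]\to\mathbb R^q$ be the coordinatewise fit in $\mathcal S_k$ of the vectors $V'y_j$, $j\in I_2$.
4. Put $w_j=O'\tau_j$ on $I_1$, $w_{4b-1}=-w_{4b}=V'D_b/\sqrt\eta$, and $w_j=0$ elsewhere. Let $\widehat S$ be the symmetric part of $\sum_j\widehat g(t_j)w_j'$.

The estimate is the operator with kernel
$$\widehat\Gamma(s,t)=\widehat g(s)'\,\widehat S^{-1}\,\widehat g(t),\tag{2}$$
or zero if $\widehat S$ is not positive definite. Step 2 uses neighbouring differences to learn how the noise is shared between curves, as in the maximum noise fraction transform of Green *et al.* (1988).

## 3 Minimax rates of convergence

Assumptions (A₁)–(A₃) hold throughout.

### 3.1 General white noise

**Theorem 3.1** *Let $d$ be $d_E$ or one of the $d_\ell$, and let $n\ge1$.*

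*(i) If $0<\delta\le1$ and $p\delta\ge C$, there is a noise law in $\mathcal W$ under which every estimate satisfies*
$$\sup_{(\mathrm A_2)}P\big(d^2\ge c(p\delta)^{-\gamma}\big)\ge\delta/4.$$

*(ii) If $h\ge1$ and $p\ge C$, there is a noise law in $\mathcal W_h$ under which every estimate satisfies*
$$\sup_{(\mathrm A_2)}P\big(d^2\ge c\min(hp^{-2},p^{-\gamma})\big)\ge1/4.$$

The first estimate depends on neither $\delta$ nor $h$, and it matches both terms.

**Theorem 3.2** *For $n,p\ge C$, $0<\delta\le1$ and any noise in $\mathcal W$, estimate (1) satisfies, with probability at least $1-\delta-C/n$,*
$$d_E^2\le C\Big\{(p\delta)^{-\gamma}+\frac{\Delta_{n,p}}\delta\Big\},\qquad \max_\ell d_\ell^2\le C\Big\{(p\delta)^{-\gamma}+\frac{\Delta_{n,p}+n^{-1}}\delta\Big\}.$$
*If the noise is in $\mathcal W_h$ and $n\ge p$, then $(p\delta)^{-\gamma}$ may be replaced by $h(p\delta)^{-2}$.*

**Corollary 3.3** *Over $\mathcal W_h$, the minimax rates in probability are*
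$$\Delta_{n,p}+\min(hp^{-2},p^{-\gamma})\ \text{ for } d_E^2,\qquad n^{-1}+\min(hp^{-2},p^{-\gamma})\ \text{ for } d_\ell^2\text{ if }q\ge2.$$
*Over $\mathcal W$, the minimum is replaced by $p^{-\gamma}$. For $q\ge2$ and $n,p\ge C$, the minimax value of $\mathbb Ed_\ell^2$ over $\mathcal W$ is of order $n^{-1}+p^{-1}$.*

**Remarks:**

1. Over $\mathcal W_1$, the order $n^{-1}+p^{-2}$ cannot be improved, and Cardot's requirement $p\gtrsim\sqrt n$ for the parametric rate is necessary. Over $\mathcal W$ one needs $p\gtrsim n^{(m+1)/(2m+1)}$ in probability and $p\gtrsim n$ in MISE.
2. The proof of the bound over $\mathcal W$ uses only that the centered noise array has covariance at most the identity. It therefore also covers heteroscedastic and correlated errors, without fourth moments.
3. For $q=1$, the rate of $d_1^2$ is that of $d_E^2$.

### 3.2 Exchangeable white noise

**Theorem 3.4** *Over $\mathcal X$, the minimax rate in probability of $d_E^2$ is*
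$$\Delta_{n^*,p}=\big\{p\min(n,p^2)\big\}^{-2m/(2m+1)}.$$
*For $q\ge2$, that of $d_\ell^2$ is $n^{-1}+p^{-6m/(2m+1)}$. Estimate (2) attains both.*

For the subspace, the rate is the same as with independent errors up to $n=p^2$, and further curves do not improve it. When $m\ge2$, the term $p^{-2}$ can be improved over $\mathcal X$, but it never becomes as small as $p^{-3}$. For $m=2$ the exponent of $p$ is $12/5$, compared with $4$ for independent errors and $5/3$ over $\mathcal W$.

## 4 Is smoothing sufficient?

Take $q=1$. Fix a nonzero $p\times p$ matrix $A\succeq0$ and a linear map $\mathcal L:\mathbb R^p\to L^2[0,1]$. We call *smoothed PCA* any estimate that is a multiple, possibly data dependent, of $\mathcal LYv$, where $v$ is a leading eigenvector of $Y'AY$.

This covers the PCA of linearly smoothed curves, followed by any further linear smoothing. It also covers the estimate of Besse *et al.* (1997) and Cardot (2000) for centered curves, a sampled version of that of Silverman (1996). Indeed, let $S$ map a sampled curve to its least squares B-spline coefficients. In Cardot's notation one takes $A=S'\mathbf C_k\mathbf H_{k,\rho}\mathbf C_kS$ and $\mathcal Ly=\mathbf B_k'\mathbf H_{k,\rho}\mathbf C_kSy$.

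**Theorem 4.1** *Let $q=1$ and $\epsilon_{ij}=a_ib_j$, where the $a_i$ are symmetric random signs, the $b_j$ are standard normal, and all are independent. For $p\ge C$, $n\ge1$ and any deterministic $A$ and $\mathcal L$ as above, smoothed PCA satisfies*
$$\sup_{(\mathrm A_2)}P\big(d_1^2\ge c\,p^{-4m/(2m+1)}\big)\ge1/3.$$

This noise is in $\mathcal X$, and each curve taken alone has exactly independent standard normal errors. The lower bound equals $c\Delta_{p,p}$. So smoothed PCA benefits from at most about $p$ curves, whereas estimate (2) benefits from $p^2$. Since $4m/(2m+1)<\gamma$, smoothed PCA is polynomially suboptimal over both $\mathcal X$ and $\mathcal W$ when $n\ge p^2$. The example also shows that the independence used in Cardot's proofs cannot be dropped from his theorems 3.7 and 3.8.

## 5 Proofs

### 5.1 Technical lemmas

For a set $\mathcal I$ of indices, put $\|g\|_{\mathcal I}^2=p^{-1}\sum_{j\in\mathcal I}g(t_j)^2$. Write $\|g\|_p$ when $\mathcal I=\{1,\dots,p\}$.

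**Lemma 5.1** *There is $c_0\le1/2$ with the following property. Let $p\ge C$ and $1\le k\le c_0p$, and let $T$ be the fit on $\{1,\dots,p\}$, $I_1$ or $I_2$. For $s\in\mathcal S_k$ and $g\in C^m[0,1]$:*

*(i) $\|T\|^2\le C/p$ and $\|s\|_p\le C\|s\|$;*

*(ii) $\|g-Tg\|+\|g-Tg\|_p\le Ck^{-m}\|g^{(m)}\|$ and $\|(Tg)^{(m)}\|\le C\|g^{(m)}\|$;*

*(iii) $\sum_jj^{2m}\langle s,\psi_j\rangle^2\le C(\|s\|^2+\|s^{(m)}\|^2)$.*

**Proof of lemma 5.1.** For each of the three sets $\mathcal I$, divide $[0,1]$ into intervals of length of order $1/p$, each containing one of its points. For absolutely continuous $u$, this gives
$$\|u\|_{\mathcal I}\le C(\|u\|+\|u^{(1)}\|/p),\qquad \|u\|\le C(\|u\|_{\mathcal I}+\|u^{(1)}\|/p).$$
Splines satisfy $\|s^{(i)}\|\le Ck^i\|s\|$ for $i\le m$. For small $c_0$, the norms $\|\cdot\|$ and $\|\cdot\|_{\mathcal I}$ are therefore equivalent on $\mathcal S_k$, which proves (i).

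There is $s\in\mathcal S_k$ with $\|(g-s)^{(i)}\|\le Ck^{i-m}\|g^{(m)}\|$ for $0\le i\le m$ (Schumaker, 1981, chapter 6). Then
$$\|Tg-s\|=\|T(g-s)\|\le C\|g-s\|_{\mathcal I}\le Ck^{-m}\|g^{(m)}\|.$$
The triangle inequality and the preceding bounds give (ii).

For $j>m$, the span of $\psi_1,\dots,\psi_j$ contains a unit function orthogonal to all piecewise polynomials of degree less than $m$ on $\lfloor(j-1)/m\rfloor$ equal intervals. Poincaré's inequality gives $1\le Cj^{-2m}\nu_j$, and (iii) follows. □

The next lemma is free of the dimension. Its proof uses a leave-one-out argument of the kind applied to ridge regression by Mourtada & Rosasco (2022).

**Lemma 5.2** *Let $z_1,\dots,z_N$ be i.i.d. vectors with $\Sigma=\mathbb Ez_1z_1'$, and let $Q=(I+\sum_iz_iz_i')^{-1}$. Then*
$$\mathbb E\operatorname{tr}(\Sigma Q\Sigma Q)\le\frac{16\,\mathbb E(1+|z_1|^2)^2}{N+1}.$$

**Proof of lemma 5.2.** Add two independent copies with indices $a=N+1$ and $b=N+2$. Put $s_i=1+|z_i|^2$, $u_i=z_i/\sqrt{s_i}$ and $\widetilde Q=(I+\sum_{i\le N}u_iu_i')^{-1}$. Let $G=(u_i'\widetilde Qu_j)_{i,j\in\{a,b\}}$. Since $0\preceq Q\preceq\widetilde Q$,
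$$\mathbb E\operatorname{tr}(\Sigma Q\Sigma Q)\le\mathbb E\operatorname{tr}(\Sigma\widetilde Q\Sigma\widetilde Q)=\mathbb E\,s_as_bG_{ab}^2.$$
The matrix with entries $H_{ij}=u_i'(I+\sum_{l\le N+2}u_lu_l')^{-1}u_j$ satisfies $0\preceq H\preceq I$, so $\sum_jH_{aj}^2\le1$. By Woodbury's formula, its $\{a,b\}$ block is $I-(I+G)^{-1}$. Hence $H_{ab}=G_{ab}/\det(I+G)$. The determinant is at most 4, because $G_{aa},G_{bb}\le1$. Finally, by $2s_as_b\le s_a^2+s_b^2$ and exchangeability,
$$\mathbb E\,s_as_bH_{ab}^2\le\mathbb E\,s_a^2H_{ab}^2=\frac1{N+1}\mathbb E\,s_a^2\sum_{j\ne a}H_{aj}^2\le\frac{\mathbb Es_a^2}{N+1}.\qquad\square$$

We also use the perturbation bound $d_\ell\le2\sqrt2\,\|\widehat\Gamma-\Gamma\|/\mathrm{gap}_\ell$, where $\mathrm{gap}_\ell\ge c$ is the distance from $\lambda_\ell$ to the rest of the spectrum of $\Gamma$ (Bosq, 1991, lemma 3.1).

### 5.2 Lower bounds

All constructions use the following submodel. Fix $\ell$. For $l\ne\ell$, take $\phi_l=\sqrt2\sin(\pi lt)$ and let $\lambda_l$ be the midpoint of $\Lambda_l$. For $k\le p-q-2$, let $\mathcal V$ be the span of
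$$e_0=\sqrt2\sin(\pi\ell t),\qquad e_j=\sqrt2\sin\{\pi(q+j)t\},\quad 1\le j\le k.$$
Discrete orthogonality of the sines gives $|\underline u|^2=(p-1)\|u\|^2$ on $\mathcal V$.

The unknown is $f=\sqrt{\lambda_\ell}\,\phi_\ell\in\mathcal V$. Call it *admissible* if $\|f\|^2\in\Lambda_\ell$ and $\|f^{(m)}\|\le L\|f\|$. Let $f^\circ=\sqrt{\lambda^\circ}e_0$, where $\lambda^\circ$ is the midpoint of $\Lambda_\ell$. Since $L>(\pi q)^m$, there is $c_*>0$ such that
$$f\in\mathcal V,\quad\|(f-f^\circ)^{(m)}\|\le c_*\quad\Longrightarrow\quad f\text{ is admissible.}\tag3$$
For both $d_E$ and $d_\ell$, the targets associated with $f$ and $\tilde f$ are at distance at least $\sin\angle(f,\tilde f)$.

**Proof of theorem 3.1.** The proof uses the rotational indeterminacy of Gaussian factor models, applied to one signal factor and one noise factor. Take standard normal scores and put $\tau=1/\{(p-1)\delta\}$. Let $k\ge1$ satisfy $\tau k^{m+1}\le c_1$, where $c_1$ is small.

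*The noise.* Take independent variables $\chi\sim\text{Bernoulli}(\delta)$, $a_i\sim N(0,1)$, $g_i\sim N(0,I_p)$, and $u\sim N(0,\tau I)$ in $\mathcal V$. Let $P_{\mathcal V}$ be the projection of $\mathbb R^p$ onto the sampled elements of $\mathcal V$. Define the noise of curve $i$ by
$$\epsilon_i=\chi\,a_i\,\underline u+(I-P_{\mathcal V})g_i.$$
Its covariance is $\delta\tau(p-1)P_{\mathcal V}+I-P_{\mathcal V}=I$, and different curves are uncorrelated. Since $\operatorname{Var}u(t)\le2(k+1)\tau\le4c_1$, the fourth moments are at most 10 for small $c_1$. Moreover,
$$\mathbb E\|\epsilon\|^2\le2n(k+1)+6(n+p)\le10k(n+p).$$
So this law is in $\mathcal W_k$, and it does not depend on $f$.

*The rotation.* Give $f$ the prior $N(f^\circ,s^2I)$ on $\mathcal V$, independently of $u$, with $s^2=k\tau^2\le\tau$. Then
$$\mathbb E\|(f-f^\circ)^{(m)}\|^2\le C\tau^2k^{2m+2}\le Cc_1^2.$$
By (3), $f$ is admissible with probability at least $0.95$. For $\alpha=c_2\sqrt\tau$ with $c_2\le1$, put
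$$\tilde f=f\cos\alpha+u\sin\alpha,\qquad\tilde u=u\cos\alpha-f\sin\alpha.$$
Given $f$, $u$ and $\chi=1$, the curves are i.i.d. centered Gaussian vectors. Their law depends on $(f,u)$ only through $f\otimes f+u\otimes u$, which equals $\tilde f\otimes\tilde f+\tilde u\otimes\tilde u$.

The Kullback divergence of the law of $(\tilde f,\tilde u)$ from that of $(f,u)$ is
$$\frac{k+1}2\sin^2\!\alpha\,\Big(\frac\tau{s^2}+\frac{s^2}\tau-2\Big)+\frac{\lambda^\circ}2\Big(\frac{(1-\cos\alpha)^2}{s^2}+\frac{\sin^2\alpha}\tau\Big)\le(1+\lambda^\circ)c_2^2.$$
By Pinsker's inequality, we can fix $c_2$ so that the two laws are within $0.1$ in total variation. In particular, $\tilde f$ is admissible with probability at least $0.85$.

*Separation.* The squared distance from $\tilde f$ to the line spanned by $f$ is $\tau\sin^2\alpha$ times a chi-square variable with $k$ degrees of freedom. That variable exceeds $k/100$ with probability at least $0.9$. Hence, with probability at least $0.7$, both $f$ and $\tilde f$ are admissible and their targets are at least $2c_3\tau\sqrt k$ apart.

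Fix an estimate. For admissible $f$, let $\Phi(f,u)$ be the probability that $d\ge c_3\tau\sqrt k$, given $f$, $u$ and $\chi=1$. Otherwise let $\Phi(f,u)=0$. On the event just described, the two data laws coincide, so $\Phi(f,u)+\Phi(\tilde f,\tilde u)\ge1$. Taking expectations gives
$$0.7\le2\,\mathbb E\Phi(f,u)+0.1.$$
Thus some admissible $f$ satisfies $P(d^2\ge c_3^2k\tau^2)\ge0.3\,\delta$.

For (i), take $k=\lfloor(c_1/\tau)^{1/(m+1)}\rfloor$. For (ii), take $\delta=1$ and the smaller of this value and $\lfloor h\rfloor$. □

**Lemma 5.3** *For $n,p\ge C$ there is a noise law in $\mathcal X$ under which every estimate satisfies*
$$\sup_{(\mathrm A_2)}P(d^2\ge c\Delta_{n^*,p})\ge1/8,\qquad d\in\{d_E,d_\ell\}.$$
*If $n\le p^2$, the noise can be taken independent Gaussian. If $q\ge2$, independent Gaussian noise also gives $\sup P(d_\ell^2\ge c/n)\ge1/4$.*

**Proof of lemma 5.3.** Take standard normal scores, $k=\lfloor(n^*p)^{1/(2m+1)}/2\rfloor\le p/2$ and $s^2=c_4/(n^*p)$. By (3), the functions
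$$f_\theta=f^\circ+s\sum_{j=1}^k\theta_je_j,\qquad\theta\in\{-1,1\}^k,$$
are admissible for small $c_4$. If two sign vectors differ in $j$ places, their targets are at squared distance at least $cjs^2$.

Suppose that the data laws at neighbouring vertices are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, theorem 2.12) says that every estimate of $\theta$ then has expected Hamming error at least $k/4$ at some vertex. Since this error is at most $k$, it is at least $k/8$ with probability at least $1/8$. Applying this to the vertex whose target is nearest to the given estimate yields the bound $cks^2\ge c\Delta_{n^*,p}$. It remains to compare neighbours.

If $n\le p^2$, use independent Gaussian noise. Even with the scores revealed, the Kullback divergence is $2n(p-1)s^2\le2c_4$, which suffices.

If $n>p^2$, put $R=2p$ and
$$\epsilon_{ij}=R^{-1/2}\sum_{v\le R}a_{iv}b_{jv},$$
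with independent standard normal $a_{iv}$ and $b_{jv}$. This noise is white, with fourth moment $3(1+2/R)$. Conditioning on the $a_{iv}$ shows that it is in $\mathcal X$.

Let $W=bb'$ and $\Gamma_p=(\Gamma(t_j,t_{j'}))_{j,j'}$. Given $b$, the curves are i.i.d. $N(0,\Gamma_p+W/R)$. The data are therefore obtained from $W+R\Gamma_p$ by a Markov kernel that does not depend on $\theta$. It suffices to compare two translates of the Wishart law. For neighbouring vertices, they differ by a symmetric matrix $H$ with $|H|\le Cp^2s$.

The Wishart density $w$ is proportional to $(\det W)^{(p-1)/2}e^{-\operatorname{tr}W/2}$ on the positive cone and vanishes elsewhere. For large $p$, both $w$ and $\sqrt w$ are twice continuously differentiable on the space of symmetric matrices. The Cauchy–Schwarz inequality along the shift, followed by the information identity, gives
$$\int\big(\sqrt{w(\cdot-H)}-\sqrt w\big)^2\le\int(\partial_H\sqrt w)^2=\frac{p-1}8\,\mathbb E\operatorname{tr}(W^{-1}HW^{-1}H).$$
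The last trace is at most $\operatorname{tr}(H^2W^{-2})$. By the inverse Wishart moment formula (von Rosen, 1988),
$$\mathbb EW^{-2}=\frac{R-1}{(R-p)(R-p-1)(R-p-3)}\,I.$$
The squared Hellinger distance is thus at most $C|H|^2/p\le Cp^3s^2=Cc_4$, which suffices.

For the last assertion, start from the $q$ sine eigenfunctions, and rotate $\phi_\ell$ and one other eigenfunction in their plane by the angle $c/\sqrt n$. Both models satisfy (A₂). Even for noiseless curves, their Kullback divergence is at most $Cc^2$. The two point bound concludes the proof. □

### 5.3 The first estimate

In this subsection and the next, $f=(\sqrt{\lambda_l}\,\phi_l)_{l\le q}$ is vector valued, and $\xi$ is the $n\times q$ matrix with entries $\xi_{il}/\sqrt n$. By (A₂),
$$\mathbb E\xi\xi'=(q/n)I_n,\qquad \mathbb E|\xi'\xi-I|^2\le C/n.$$
Let $\Gamma_n=n^{-1}\sum_iZ_i\otimes Z_i$, so that $\mathbb E|\Gamma_n-\Gamma|^2\le C/n$.

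**Proof of theorem 3.2.** Condition on the scores, and work on $\Omega=\{\|\xi'\xi-I\|\le1/2\}$, whose complement has probability at most $C/n$. Let $F_0$ be the $r\times q$ matrix of coordinates of $Tf$. Put
$$U=\xi(\xi'\xi)^{-1/2},\qquad F=F_0(\xi'\xi)^{1/2},\qquad\Xi=T\epsilon/\sqrt n,\qquad H=\Xi U.$$
Then $X=FU'+\Xi$ and $U'U=I$. Let $B=\operatorname{diag}(\omega_j)$, and let $P_u$ be the projection onto the first $\min(u,r)$ coordinates. Note that $A=2P_J-B$.

*The signal.* By lemma 5.1, the rows $F_{0j}$ of $F_0$ satisfy $\sum_jj^{2m}|F_{0j}|^2\le C$. Hence $|AF|+|F|_B\le C$, and
$$F_0'AF_0\succeq\operatorname{diag}(\lambda_l)-C(k^{-m}+J^{-2m})I,$$
with $C$ independent of $J$. For $J$ large and $n,p\ge C$, we obtain $F'AF\succeq cI$.

*The noise.* For matrices $M_1,M_2$ that depend only on the scores, (A₃) and lemma 5.1(i) give
$$\mathbb E\big(|M_1\Xi M_2|^2\mid\xi\big)\le C|M_1|^2|M_2|^2/(np).\tag4$$
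Set
$$x=\frac1{p\delta},\qquad y=\frac r{np\delta},\qquad u=\lceil x^{-1/(m+1)}\rceil,\qquad S=|\Xi'AF|^2+|P_J\Xi|^2+|H|_B^2.$$
Since $\omega_j\le\max(1,x/y)$, (4) and Markov's inequality show that, with conditional probability at least $1-\delta/2$,
$$S\le C\max(x,y),\qquad|H|^2\le Cy,\qquad|P_u\Xi|^2\le Cux.\tag5$$
If the noise is in $\mathcal W_h$ and $n\ge p$, we may add $\|\Xi\|^2\le Chx$ to (5). The losses are bounded and $y\le C\Delta_{n,p}/\delta$. We may therefore assume that $x$ and $y$ are smaller than a suitable constant.

*The basic inequality.* Write $V=UM+N$ with $U'N=0$. Then $I-MM'\succeq0$ has trace $|N|^2$. Put $\widetilde F=XU=F+H$ and $G=\Xi N$, so that $XV=\widetilde FM+G$. For small $S$ we have $\widetilde F'A\widetilde F\succeq cI$.

By the definition of $V$, $\operatorname{tr}(V'X'AXV)\ge\operatorname{tr}(U'X'AXU)$. Expanding gives
$$\operatorname{tr}\{\widetilde F'A\widetilde F(I-MM')\}+|G|_B^2\le2\operatorname{tr}(M'F'A\Xi N)+2\operatorname{tr}(M'H'AG)+2|P_J\Xi N|^2.$$
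It follows that
$$c|N|^2+|G|_B^2\le2\sqrt S\,(|N|+|G|_B)+2S|N|^2.$$
Since $S$ is small,
$$|N|^2+|G|_B^2\le CS\le C\max(x,y).\tag6$$

If $y\ge x$, then $|G|^2\le|G|_B^2\le Cy$. If $y<x$, split $G$ at row $u$ and use (5) and (6):
$$|G|^2\le|P_u\Xi|^2|N|^2+\frac{|G|_B^2}{\min\{(u/J)^m,x/y\}}\le C(ux^2+xu^{-m}+y)\le C(x^\gamma+y).$$
In the case of $\mathcal W_h$ with $n\ge p$, we have $r\le n$ and so $y\le x$. Then also $|G|^2\le\|\Xi\|^2|N|^2\le Chx^2$.

*Conclusion.* We have $XV=FM+HM+G$ and $|I-MM'|\le|N|^2$. By lemma 5.1(ii), the operator with matrix $FF'$ is within $Ck^{-m}$ of $\Gamma_n$. Since $k^{-2m}\le C(\Delta_{n,p}+x^2)$,
$$|\widehat\Gamma-\Gamma_n|^2\le C(|G|^2+x^2+y+k^{-2m})\le C(x^\gamma+\Delta_{n,p}/\delta).\tag7$$
In the case of $\mathcal W_h$ with $n\ge p$, the same holds with $hx^2$ in place of $x^\gamma$.

On $\Omega$, the operator $\Gamma_n$ has range $E_q$ and its nonzero eigenvalues are at least $c$. As $(I-\widehat\Pi)\widehat\Gamma=0$,
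$$d_E^2=2|(I-\widehat\Pi)\Pi|^2\le C|\widehat\Gamma-\Gamma_n|^2.$$
The bound for $d_\ell$ follows from the perturbation bound and Markov's inequality for $|\Gamma_n-\Gamma|^2$. □

**Proof of corollary 3.3.** Theorem 3.2 gives the upper bounds, in view of two elementary facts. First, $p^{-\gamma}\le p^{-4m/(2m+1)}\le\Delta_{n,p}$ when $n<p$. Second, $\Delta_{n,p}\le n^{-1}+p^{-2m}$ by the weighted arithmetic–geometric mean inequality.

Theorem 3.1(ii) and lemma 5.3 give the lower bounds. The term $\Delta_{n,p}$ is needed only when $n\le p^2$, since otherwise it is at most $p^{-2}$.

For the MISE, theorem 3.1(i) with $\delta=C/p$ gives the lower bound $c/p$, and lemma 5.3 gives $c/n$. Conversely, (7) bounds the quantiles of $\min(1,|\widehat\Gamma-\Gamma_n|^2)1_\Omega$. Integrating them and using $\gamma>1$,
$$\mathbb Ed_\ell^2\le\frac Cn+C\int_0^1\min\Big\{1,(p\delta)^{-\gamma}+\frac{\Delta_{n,p}}\delta\Big\}d\delta\le C\Big(\frac1n+\frac1p+\Delta_{n,p}\log\frac1{\Delta_{n,p}}\Big).$$
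Since $\Delta_{n,p}\le(np)^{-2/3}$, the last term is at most $C(np)^{-1/2}\le C(n^{-1}+p^{-1})$. □

### 5.4 The second estimate

**Proof of theorem 3.4.** Note that $n^{-1}+\Delta_{n^*,p}$ is of the same order as $n^{-1}+p^{-6m/(2m+1)}$. The lower bounds are thus in lemma 5.3. All stochastic orders below are uniform.

Write $y_j=\xi f(t_j)+x_j$. Let $\mathcal G$ be generated by the latent variable, with $(\mathcal G,\epsilon)$ independent of the scores. Given $\mathcal G$, the $x_j$ are i.i.d. They are also conditionally centered, because
$$\mathbb E|\mathbb E(x_1\mid\mathcal G)|^2=\mathbb Ex_1'x_2=0.$$
Let $\Sigma$ be their conditional covariance. We have $\mathbb E\operatorname{tr}\Sigma=1$ and, by Jensen's inequality, $\mathbb E|x_j|^4\le K$.

*The matrix $V$ retains the signal.* We have $X_1=\xi F_1'+N_0$, where $F_1$ contains the coordinates of the fit of $f$ in $\mathcal S_J$ and $N_0=\sum_{I_1}x_j\tau_j'$. For $J$ large, lemma 5.1 gives $F_1'F_1\succeq cI$ and $\sum|\tau_j|^2\le C/p$. In particular, $\mathbb E|N_0|^2\le C/p$. With probability tending to one, the $q$th singular value of $X_1$ is therefore at least $c$. This is also the $q$th singular value of
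$$V_0=\xi M_0+N_0O,\qquad M_0=F_1'O.$$
So $M_0$ and $M_0^{-1}$ are bounded with probability tending to one.

Write $D=D_0+\xi E'$. Here $D_0$ has columns $z_b=(x_{4b}-x_{4b-1})/\sqrt\eta$, and $E'$ has columns $E_b=\{f(t_{4b})-f(t_{4b-1})\}/\sqrt\eta$. Since $\|f^{(1)}\|\le C$ and $\mathbb E\xi\xi'=(q/n)I$,
$$|E|^2\le\frac C{p\eta},\qquad\mathbb E|D_0'\xi|^2\le\frac{Cp}{n\eta}.$$
The matrix $V$ minimizes $|V-V_0|^2+|D'V|^2$. Comparing it with $\xi M_0$ gives
$$|V-V_0|^2+|D'V|^2=O_P\Big(\frac1p+\frac p{n\eta}\Big)=o_P(1).\tag8$$
Hence $M=\xi'V$ equals $M_0+o_P(1)$, and both $M$ and $M^{-1}$ are $O_P(1)$.

*The matrix $V$ removes the noise.* We claim that
$$|V|_\Sigma^2=O_P(n^{-1}+p^{-2}).\tag9$$
Let $Q=(I+D_0D_0')^{-1}$. Substituting $DD'V=D_0D_0'V+D_0EM+\xi E'D'V$ in $(I+DD')V=V_0$ gives
$$V=Q\xi\,(M_0-E'D'V)+QN_0\,O-QD_0E\,M.$$
The right factors $M_0-E'D'V$, $O$ and $M$ are $O_P(1)$. It suffices to bound the three left factors.

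Let $Q_b$ be $Q$ with $z_b$ omitted. Given $\mathcal G$, the $z_b$ are i.i.d. and symmetric, with covariance $2\Sigma/\eta$. Lemma 5.2, applied conditionally, gives
$$\mathbb E\operatorname{tr}(\Sigma Q\Sigma Q)+\mathbb E\operatorname{tr}(\Sigma Q_b\Sigma Q_b)\le C\eta^2/p.$$
The scores are independent of $(Q,\Sigma)$, so
$$\mathbb E|Q\xi|_\Sigma^2=(q/n)\,\mathbb E\operatorname{tr}(Q\Sigma Q)\le q/n.$$
The matrices $N_0$ and $Q$ are conditionally independent, so
$$\mathbb E|QN_0|_\Sigma^2=\sum_j|\tau_j|^2\,\mathbb E\operatorname{tr}(\Sigma Q\Sigma Q)\le C\eta^2/p^2.$$
Changing the sign of one $z_b$ leaves $Q$ unchanged, so the cross terms in $\mathbb E|QD_0E|_\Sigma^2$ vanish. Also $Qz_b=Q_bz_b/(1+z_b'Q_bz_b)$. Thus
$$\mathbb E|QD_0E|_\Sigma^2\le\sum_b|E_b|^2\,\frac2\eta\,\mathbb E\operatorname{tr}(\Sigma Q_b\Sigma Q_b)\le C/p^2.$$
Since $\eta^2/p^2\le2(p^{-2}+n^{-1})$, this proves (9).

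*The subspace.* Put $g=M'f$. For $j\in I_2$ we have $V'y_j=g(t_j)+V'x_j$. Condition on $\mathcal G$, the scores and the $x_j$ with $j\notin I_2$. The errors $V'x_j$ are then independent and centered, each with mean square norm $|V|_\Sigma^2$. By lemma 5.1, the conditional mean of $\|\widehat g-g\|^2+\|\widehat g-g\|_p^2$ is at most
$$C\big(k^{-2m}|M|^2+(k/p)|V|_\Sigma^2\big).$$
By (9) and the choice of $k$,
$$\|\widehat g-g\|^2+\|\widehat g-g\|_p^2=O_P(\Delta_{n^*,p}).\tag{10}$$
Since $M^{-1}=O_P(1)$, the coordinates of $\widehat g$ are linearly independent with probability tending to one. The projection onto their span is at squared distance $O_P(\Delta_{n^*,p})$ from $\Pi$.

*The eigenfunctions.* The identity $V=V_0-DD'V$ reads $V=\sum_jy_jw_j'$. By (8) and $\eta^2\ge p^2/n$,
$$\sum_j|w_j|^2\le C/p+2|D'V|^2/\eta=O_P(1/p).$$
Moreover, $\mathbb E\sum_j|\xi'x_j|^2=pq/n$ and $\sum_j|f(t_j)|^2\le Cp$. The Cauchy–Schwarz inequality gives
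$$M=\xi'\xi\sum_jf(t_j)w_j'+\sum_j\xi'x_jw_j'=\sum_jf(t_j)w_j'+O_P(n^{-1/2}).$$
Together with (10), this yields
$$\widehat S=M'M+O_P\big(n^{-1/2}+\Delta_{n^*,p}^{1/2}\big).$$
So $\widehat S$ is positive definite with probability tending to one. The range of $\widehat\Gamma$ is then the span just considered, which proves the bound for $d_E$.

Finally, $\Gamma(s,t)=f(s)'f(t)=g(s)'(M'M)^{-1}g(t)$. Comparing with (2) gives $|\widehat\Gamma-\Gamma|^2=O_P(n^{-1}+\Delta_{n^*,p})$, and the perturbation bound concludes the proof. □

### 5.5 Smoothed PCA

**Proof of theorem 4.1.** Use the submodel of section 5.2, with symmetric random signs $\zeta_i$ as scores. Take $k=\lfloor p^{2/(2m+1)}\rfloor$ and $s=c_5/p$. Let $f=f^\circ+\theta$, where $\theta\sim N(0,s^2I)$ in $\mathcal V_0=\operatorname{span}(e_1,\dots,e_k)$ is independent of the scores and the noise. By (3), $f$ is admissible with probability at least $0.95$ for small $c_5$.

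We have $Y=\underline f\zeta'+ba'$. Thus $Yv=\alpha\underline f+\beta b$, where $\alpha=\zeta'v$ and $\beta=a'v$.

*A nonnegative criterion lets some noise in.* We show that, for each admissible $f$, with probability at least $0.45$,
$$|\beta|\ge c_6\,p^{-1/2}|\alpha|.\tag{11}$$
Let $G$ be the Gram matrix of $(\underline f,b)$ for the form $A$, and let $\varrho=\zeta'a/n$. If $G_{11}=0$, then $Y'AY=G_{22}aa'$ with $G_{22}>0$ almost surely, and so $|\beta|\ge|\alpha|$.

Suppose that $G_{11}>0$. Then $G_{12}$ is centered normal, with standard deviation
$$|A\underline f|\ge G_{11}/|\underline f|\ge cG_{11}/\sqrt p.$$
The variable $\varrho$ is symmetric and independent of $b$. With probability at least $0.45$, we therefore have $|G_{12}|\ge cG_{11}/\sqrt p$ and $\varrho G_{12}\ge0$. Changing the signs of both $a$ and $b$ if necessary, we may assume that $G_{12}>0$ and $\varrho\ge0$.

The vector $(\alpha,\beta)'$ is a leading eigenvector of $\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix}G$, a matrix with positive entries. By Perron's theorem we may take $\alpha,\beta>0$. Put $(x,y)'=G(\alpha,\beta)'$. Since $G\succeq0$, we have $y\ge(G_{12}/G_{11})x$. Hence
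$$\frac\beta\alpha=\frac{\varrho x+y}{x+\varrho y}\ge\frac y{x+y}\ge\frac12\min\Big(1,\frac{G_{12}}{G_{11}}\Big),$$
which proves (11).

*No linear map removes this noise.* We show that, with probability tending to one uniformly in $\mathcal L$, all real pairs satisfying (11) also satisfy
$$\|\mathcal L(\alpha\underline f+\beta b)-f\|\ge c\sqrt k/p.\tag{12}$$
Let $P_0$ be the projection onto $\mathcal V_0$, and define $L_0:\mathcal V_0\to\mathcal V_0$ by $L_0u=P_0\mathcal L\underline u$. Write $b=\underline g/\sqrt{p-1}+b_\perp$, where $g\sim N(0,I)$ in $\mathcal V_0$ is independent of $b_\perp$. Put $l_0=P_0\mathcal L\underline{f^\circ}$ and $l_1=P_0\mathcal Lb_\perp$. The projection of the error onto $\mathcal V_0$ is
$$R=\alpha(l_0+L_0\theta)+\beta\Big(\frac{L_0g}{\sqrt{p-1}}+l_1\Big)-\theta.$$

Let $\varsigma$ be the $\lceil k/2\rceil$th largest singular value of $L_0$. Let $\mathcal V_+$ be the span of the first $\lceil k/2\rceil$ left singular vectors, and let $\mathcal V_-$ be its orthogonal complement in $\mathcal V_0$. Define two projections, each of rank at least $k/2-3$.

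- $P_-$ projects onto the part of $\mathcal V_-$ orthogonal to $l_0$ and $P_0\mathcal Lb$. It is independent of $\theta$.
- $P_+$ projects onto the part of $\mathcal V_+$ orthogonal to $\theta$, $l_0+L_0\theta$ and $l_1$. It is independent of $g$.

We have $\|P_-L_0\|\le\varsigma$ and $P_+L_0L_0'P_+\succeq\varsigma^2P_+$. By the law of large numbers for chi-square variables, with probability tending to one,
$$\|\theta\|\le2s\sqrt k,\qquad\|P_-\theta\|\ge s\sqrt k/2,\qquad\|P_+L_0g\|\ge\varsigma\sqrt k/2.$$
On this event, if $|\alpha|\varsigma\le1/8$, then
$$\|R\|\ge\|P_-\theta\|-|\alpha|\varsigma\|\theta\|\ge s\sqrt k/4.$$
If $|\alpha|\varsigma>1/8$, then (11) gives
$$\|R\|\ge\|P_+R\|\ge\frac{|\beta|\varsigma\sqrt k}{2\sqrt p}\ge\frac{c_6\sqrt k}{16p}.$$
This proves (12).

Condition (11) is homogeneous, so (12) applies to every multiple of $\mathcal LYv$, in particular to $\pm\|f\|\widehat\phi_1$. With probability at least $0.95\times0.45-o(1)\ge1/3$, the function $f$ is therefore admissible and
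$$d_1^2\ge ck/p^2\ge cp^{-4m/(2m+1)}.$$
Some admissible value of $f$ then satisfies the same probability bound. □

## References

Amini, A. and Wainwright, M. (2012). Sampled forms of functional PCA in reproducing kernel Hilbert spaces. *The Annals of Statistics*, 40:2483–2510.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70:191–221.

Belhakem, R., Picard, F., Rivoirard, V., and Roche, A. (2025). Minimax estimation of functional principal components from noisy discretized functional data. *Scandinavian Journal of Statistics*. arXiv:2110.12739.

Besse, P., Cardot, H., and Ferraty, F. (1997). Simultaneous nonparametric regressions of unbalanced longitudinal data. *Computational Statistics and Data Analysis*, 24:255–270.

Bosq, D. (1991). Modelization, nonparametric estimation and prediction for continuous time processes. In Roussas, G., editor, *Nonparametric Functional Estimation and Related Topics*, pages 509–529.

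Bourarach, N., Picard, F., Rivoirard, V., and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Cardot, H. (2000). Nonparametric estimation of smoothed principal components analysis of sampled noisy functions. *Journal of Nonparametric Statistics*, 12:503–538.

Descary, M.-H. and Panaretos, V. (2019). Functional data analysis by matrix completion. *The Annals of Statistics*, 47:1–38.

Green, A., Berman, M., Switzer, P., and Craig, M. (1988). A transformation for ordering multispectral data in terms of image quality with implications for noise removal. *IEEE Transactions on Geoscience and Remote Sensing*, 26:65–74.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

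Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica*, 89:2143–2188.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360:1055–1063.

Rice, J. and Silverman, B. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *Journal of the Royal Statistical Society, B*, 53:233–243.

Schumaker, L. (1981). *Spline Functions: Basic Theory.* Wiley.

Silverman, B. (1996). Smoothed functional principal components analysis by choice of norm. *The Annals of Statistics*, 24:1–24.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15:97–109.
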